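\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{hq}{The Halfspace Question}
\newtheorem*{restated}{Lemma \ref{lem:transfer}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bits}{\{\pm1\}}
\newcommand{\E}{\mathop{\mathbf{E}}\nolimits}
\renewcommand{\Pr}{\mathop{\mathbf{Pr}}\nolimits}
\newcommand{\T}{\mathrm{T}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\Stab}{\mathbf{Stab}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\AND}{\mathrm{AND}}
\newcommand{\Lex}{\mathrm{Lex}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

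\begin{document}

\title{Halfspaces are not always most informative on the Boolean cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kindler, O'Donnell, and Witmer proved the following in Gaussian space and on the sphere: if $\bx,\by$ are $\rho$-correlated, then among $0/1$-valued functions of any fixed mean, a halfspace maximizes $I(f(\bx);\by)$. We show that their theorem does not extend to $\bits^n$, even with a free choice of weights. For each $\rho\in(0,1)$ close enough to $0$ or to $1$, there is an interval of means just above $1/4$ at which all halfspaces fall short of the supremum over Boolean functions, by an amount independent of the dimension. Every subinterval of $[0,1]$ contains such means once $\rho$ is close enough to~$1$. For noise stability we prove the failure just above $1/4$ for every $\rho\in(0,1)$. For mutual information at intermediate $\rho$ we obtain only a conditional result. Our proof uses the near-extremizers of hypercontractivity to improve on any given halfspace.
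\end{abstract}

\section{The Most Informative Function problem at fixed mean}

In 2015, Kindler, O'Donnell, and Witmer~\cite{KOW15} solved the fixed-mean version of the Most Informative Function problem in Gaussian space and on the sphere. In both settings a halfspace is optimal, at every mean and every noise level. Their paper does not state the discrete analogue, but it leads directly to it:

\begin{hq}
Let $\bx\sim\bits^n$ be uniform, and let $\by$ be a copy of $\bx$ sent through a binary symmetric channel with crossover probability $\alpha\in(0,\frac12)$. Among all $f:\bits^n\to\{0,1\}$ of a given mean, is $I(f(\bx);\by)$ maximized by a halfspace? Is this at least true up to an error that vanishes as $n\to\infty$?
\end{hq}

Here a \emph{halfspace} is any function $1\{w_1x_1+\dots+w_nx_n>\theta\}$ with real coefficients. The weights may depend on the mean and on the noise level. We will answer both questions in the negative.

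We use the notation of~\cite{OD14}. A \emph{Boolean} function takes values in $\{0,1\}$, and we regard a function of $n$ bits also as a function of any larger number of bits. We write $\rho=1-2\alpha$, $\T_\rho f(x)=\E[f(\by)\mid\bx=x]$, $\Stab_\rho[f]=\la f,\T_\rho f\ra$, and $\W^1[f]=\sum_i\widehat f(\{i\})^2$. Logarithms are natural and $h$ is the binary entropy function, so that
\[
I(f(\bx);\by)=h(\E f)-\E[h(\T_\rho f)].
\]
For a dyadic rational $\mu$, let $\Opt_\rho(\mu)$ be the supremum of this quantity over all $n$ and all Boolean $f$ of mean~$\mu$. Finally, $\dist(f,g)$ is the least value of $\Pr[f\ne g]$ obtainable by permuting and negating the coordinates of~$f$.

\subsection{Prior work}

Courtade and Kumar~\cite{CK14} conjectured that a single coordinate is most informative when the mean is unconstrained. Several proofs appeared in 2026~\cite{CGJ+26,KT26a,MB26,KS26,OAI26}, along with a stability version~\cite{KT26b}. Kramer and Saglam~\cite{KS26} prove a bound that depends on the mean. These results do not identify the optimizers at a general fixed mean.

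For that problem Courtade and Kumar proposed the \emph{lex} functions, which indicate initial segments of the lexicographic order. Chandar and Tchamkerten~\cite{CT14} refuted this for very small means. Kindler, O'Donnell, and Witmer~\cite{KOW15} showed that at small constant means, Hamming balls beat lex functions as $\rho\to0$. Lex functions and Hamming balls are both halfspaces, so these counterexamples leave the Halfspace Question open.

There is good evidence for a positive answer. If $n$ is fixed and $\rho$ is close enough to $0$, then every optimizer maximizes $\W^1$ at its mean, and a standard exchange argument shows that it is a halfspace. If $n$ is fixed and $\rho$ is close enough to $1$, then every optimizer minimizes the edge boundary, and so is lex up to symmetry~\cite{Har64,Hart76}. In Gaussian space, halfspaces also maximize noise stability at every mean~\cite{Bor85}.

The monograph of Yu and Tan~\cite{YT22} surveys noise stability at fixed mean on the cube, including the optimality of subcubes at mean $1/4$. Gordon, Miller, and Ostapenko~\cite{GMO08} found the most stable sets of certain sizes up to $64$ by computer. We know of no earlier dimension-free separation between halfspaces and general functions, for either objective.

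\section{Counterexamples on the cube}

\paragraph{Mutual information.} Our first result covers both ends of the noise range.

\begin{theorem}\label{thm:quarter}
There are constants $0<\rho_0<\rho_1<1$ such that for each $\rho\in(0,\rho_0]\cup[\rho_1,1)$ there is $\delta_0>0$ with the following property. Every halfspace $f$, in any dimension, with $\E f=\frac14+\delta$ and $0<\delta<\delta_0$ satisfies
\[
I(f(\bx);\by)\le\Opt_\rho(\tfrac14+\delta)-\delta^{102/\rho^8}.
\]
\end{theorem}

The optimum over $n$ bits increases to $\Opt_\rho$. Hence at each dyadic mean in this interval, no optimizer is a halfspace once $n$ is large.

One might hope to rescue halfspaces by restricting the mean to some other interval. At low noise this is impossible, since the numbers $\mu_0$ in the next theorem are dense in $[0,1]$.

\begin{theorem}\label{thm:dense}
Let $\mu_0=m/2^k\in(0,1)$, where $k\ge2$ and $m\equiv1\pmod 4$. For each $\rho<1$ sufficiently close to $1$ (depending on $\mu_0$) there is $\delta_0>0$ such that every halfspace $f$ with $\E f=\mu_0+\delta$ and $0<\delta<\delta_0$ satisfies
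\[
I(f(\bx);\by)\le\Opt_\rho(\mu_0+\delta)-\delta^{102/\rho^8}.
\]
\end{theorem}

\paragraph{Noise stability.} The continuous theorems of~\cite{KOW15} cover general convex functionals of the noisy function. For the quadratic functional we can handle every noise level. Thus the direct analogue of Borell's theorem is false on the cube at every correlation.

\begin{theorem}\label{thm:stab}
For every $s\in(0,1)$ there is $\delta_0>0$ such that every halfspace $f$ with $\E f=\frac14+\delta$ and $0<\delta<\delta_0$ satisfies
\[
\Stab_s[f]\le\sup\{\Stab_s[g]: g\text{ Boolean, in any dimension, }\E g=\E f\}-\delta^{102/s^4}.
\]
\end{theorem}

We have not optimized the exponents. The true loss is indeed polynomially small in $\delta$; see Remark~\ref{rem:upper}. We expect Theorem~\ref{thm:quarter} to hold for all $\rho\in(0,1)$, but we have not proved this. Our argument gives it for any $\rho$ at which $\AND_2$ is the isolated optimum at mean $1/4$, in the sense defined next.

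\paragraph{A common formulation.} Fix $\rho\in(0,1)$, and write $\T=\T_\rho$ and $s=\rho^2$. Let $\Psi$ be continuous on $[0,1]$ and $C^2$ on $(0,1)$, with $\Psi''>0$. Define
\[
J(F)=\E[\Psi(\T F)],\qquad J^*(\mu)=\sup\{J(F): F:\bits^n\to[0,1],\ \E F=\mu,\ n\ge1\}.
\]
Mutual information corresponds to $\Psi=-h$, and $\Stab_s$ to $\Psi(u)=u^2$.

For dyadic $\mu$, the supremum is the same over Boolean functions. To see this, take $N$ fresh bits, with $N$ large, and round each $F(x)$ up or down to a multiple of $2^{-N}$ so that the overall mean is preserved. This changes $J$ by $o(1)$. Now replace each value by a Boolean function of the fresh bits with that mean. By Jensen's inequality, $J$ does not decrease.

Let $\mu_0$ be as in Theorem~\ref{thm:dense}. Its binary digits $d_1,\dots,d_k$ end with $d_{k-1}=0$ and $d_k=1$. The lex function $A=\Lex_{\mu_0}$ reads $x_1,\dots,x_k$ in order. At step $i$ it outputs $1$ if $d_i=1$ and $x_i=+1$, outputs $0$ if $d_i=0$ and $x_i=-1$, and otherwise continues. If it passes all $k$ steps, it outputs $0$.

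Let $r\le k-2$ be the last index below $k$ with $d_r=1$, or $r=0$ if there is none. Exactly one $x^*\in\bits^r$ passes the first $r$ steps, and on $x^*$ the function $A$ is the AND of $x_{r+1},\dots,x_k$. We call a setting of the first $k$ bits a \emph{cell}. Let $Z$ be the set of $k-r\ge2$ cells that extend $x^*$ and have exactly one $-1$ among $x_{r+1},\dots,x_k$. The reader may keep in mind the case $\mu_0=\frac14$, where $A=\AND_2$ and $Z=\{(+,-),(-,+)\}$.

The \emph{potential} of a function $B$ is $V_B=\T\,\Psi'(\T B)$; it is the gradient of $J$ at $B$. By symmetry, $V_A$ takes a single value $\lambda$ on $Z$.

\begin{definition}
We say that $A$ \emph{has a gap} if $V_A>\lambda$ on the cells where $A=1$, and $V_A<\lambda$ on all other cells outside $Z$. We say that $A$ is \emph{isolated} if every sequence of Boolean functions $f$ with $\E f\to\mu_0$ and $\liminf J(f)\ge J(A)$ satisfies $\dist(f,A)\to0$.
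\end{definition}

\begin{theorem}\label{thm:main}
Suppose that $A$ has a gap and is isolated, and let $K=102/s^4$. Then there is $\delta_0>0$ such that every halfspace $f$ with $\E f=\mu_0+\delta$ and $0<\delta<\delta_0$ satisfies $J(f)\le J^*(\mu_0+\delta)-\delta^K$.
\end{theorem}

We prove this in Section~\ref{sec:main}. Sections~\ref{sec:quarter} and~\ref{sec:low} verify its hypotheses in the cases needed for the three theorems above.

\section{Improving on a halfspace}\label{sec:main}

\subsection{The proof idea}

Take $A=\AND_2$ and write $x=(x_1,x_2,z)$. A good function of mean $\frac14+\delta$ fills the cell $(+,+)$ and puts its extra mass in the two cells of $Z$. To second order, it gains by making that extra mass as noise stable as possible. This forces the extra mass to behave like the tail of a Gaussian.

Such a tail has very deep points $z$, whose noisy copies almost always remain in the tail. Suppose the tail lies in the cell $(+,-)$. Near a deep point the function looks like the dictator $x_1$, or something larger. There, adding mass to the cell $(-,-)$ gains more than removing the same mass from a typical part of the tail loses.

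So the optimum should fill $(+,+)$, meet $(-,-)$, and occupy little of the other two cells. A halfspace cannot do this, because its four thresholds satisfy $t_{++}+t_{--}=t_{+-}+t_{-+}$. It can reach $(-,-)$ only by leaving a much larger hole in $(+,+)$.

\subsection{Two lemmas about small halfspaces}

Throughout, put $p=1+s$ and $q=2/p\in(1,2)$. The Hypercontractivity Theorem~\cite[Chapter~9]{OD14} gives
\begin{equation}\label{eqn:hyp}
\Stab_s[u]=\|\T u\|_2^2\le\|u\|_p^2\le\|u\|_1^q\qquad\text{whenever }|u|\le1.
\end{equation}
The exponent is sharp. In high dimension, the stability of a Hamming ball of mean $\nu$ tends to a Gaussian quadrant probability, which is $\nu^{q+o(1)}$ as $\nu\to0$.

The first lemma is a form of the Hoffmann-J{\o}rgensen inequality~\cite{HJ74}.

\begin{lemma}\label{lem:hj}
Let $\ell(z)=\sum_iw_iz_i$, let $y\ge0$, and suppose $\Pr[\ell>t]<\frac14$. Then
\[
\Pr[\ell>y+2t]\le4\Pr[\ell>y]\Pr[\ell>t].
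\]
\end{lemma}
\begin{proof}
Since $\Pr[\ell\ge\max_i|w_i|]\ge\frac14$, we have $\max_i|w_i|\le t$. If $\ell>y+2t$, consider the first partial sum that exceeds $y$. It is at most $y+t$, so the remaining terms sum to more than $t$. By L\'evy's inequality, some partial sum exceeds $y$ with probability at most $2\Pr[\ell>y]$. By symmetry, any fixed subsum exceeds $t$ with probability at most $2\Pr[\ell>t]$. Conditioning on the first such partial sum finishes the proof.
\end{proof}

The second lemma finds the deep points. It assumes only that~\eqref{eqn:hyp} is tight in the exponent. The proof uses Cram\'er's exponential tilting.

\begin{lemma}\label{lem:deep}
Consider a sequence of nonempty halfspaces $g$ with means $\nu\to0$ and $\Stab_s[g]\ge\nu^{q+o(1)}$. Then there are sets $E_1,E_2$ such that
\begin{enumerate}
\item[(i)] $\T_sg\ge\nu^{o(1)}$ on $E_1$;
\item[(ii)] $\T_s1_{E_1}\ge1-o(1)$ on $E_2$;
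\item[(iii)] $\Pr[E_2]\ge\frac12\nu^{100/s^4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $g=1\{\ell>t\}$, where we may assume all $w_i\ge0$, and put $\Lambda=\ln(1/\nu)$. For $\theta>0$ let $v_i=\theta w_i$ and $\beta_i=\tanh v_i$, and define
\[
R(z)=\sum_i\ln(1+\beta_iz_i)=\sum_i(v_iz_i-\ln\cosh v_i).
\]
Under the product measure with density $e^R$, the variable $R$ has variance $\sum_iv_i^2\sech^2v_i$ and mean $m_\theta=\sum_iD(v_i)$, where $D(v)=\int_0^vy\sech^2y\,dy$. We have
\begin{equation}\label{eqn:D}
\tfrac12v^2\sech^2v\le D(v)\le\min\{\tfrac12v^2,\ln2\}.
\end{equation}
As $\theta\to\infty$, $m_\theta$ tends to $\ln2$ times the number of nonzero weights. This limit is at least $\Lambda$, since $g$ is nonempty. So we can fix $\theta$ with $m_\theta=\Lambda-\Lambda^{2/3}$.

By~\eqref{eqn:D} the tilted variance is at most $2m_\theta$, so $|R-m_\theta|\le2\sqrt{m_\theta}$ with tilted probability at least $\frac12$. Under the uniform measure, therefore,
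\[
\Pr[R\ge m_\theta-2\sqrt{m_\theta}]\ge\tfrac12e^{-m_\theta-2\sqrt{m_\theta}}>\nu.
\]
Markov's inequality gives $\Pr[R\ge2\Lambda]\le\nu^2<\nu$. Both of these events, and $g$ itself, are upper level sets of $\ell$, so they are nested:
\begin{equation}\label{eqn:nest}
\{R\ge2\Lambda\}\subseteq\{g=1\}\subseteq\{R\ge(1-o(1))\Lambda\}.
\end{equation}

Call $i$ \emph{heavy} if $v_i>s^2/5$, and \emph{light} otherwise. We claim that there are $o(\Lambda)$ heavy coordinates. The second inclusion in~\eqref{eqn:nest} gives $g\le\nu^{1/p-o(1)}\prod_i(1+\beta_iz_i)^{1/p}$. Hence
\[
\Stab_s[g]\le\nu^{q-o(1)}\prod_i\psi(\beta_i),\qquad\text{where }\psi(\beta)=\Stab_s[(1+\beta z_1)^{1/p}].
\]
The function $\psi$ is continuous on $[0,1]$, with $\psi(0)=1$ and $\psi<1$ on $(0,1]$. Indeed, $(1+\beta z_1)^{1/p}$ has $p$-norm $1$, and the two-point hypercontractive inequality is strict: for $0<\zeta\le1$ the binomial series gives
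\[
\E[(1+\zeta z_1)^p]\ge1+\tfrac p2s\zeta^2>(1+s\zeta^2)^{p/2}.
\]
So each heavy coordinate contributes a factor bounded away from $1$. The hypothesis on $\Stab_s[g]$ now implies the claim.

Let $M(z)=\sum_{\text{light}}v_iz_i$ and $\sigma^2=\sum_{\text{light}}v_i^2$. By the claim and~\eqref{eqn:D},
\[
(2-o(1))\Lambda\le\sigma^2\le4\Lambda.
\]
If all heavy coordinates equal $+1$ and $M\ge2\sigma^2$, then $R\ge M-\sigma^2/2\ge2\Lambda$, and so $g=1$. Define
\[
E_1=\{M\ge3\sigma^2/s\},\qquad E_2=\{M\ge4\sigma^2/s^2\}.
\]
For an $s$-correlated copy $z'$ of $z$, the variable $M(z')$ has mean $sM(z)$ and variance at most $\sigma^2$. Chebyshev's inequality gives~(ii). It also shows that $M(z')\ge2\sigma^2$ with probability $1-o(1)$ when $z\in E_1$. Independently, all heavy coordinates of $z'$ equal $+1$ with probability at least $(\frac{1-s}2)^{o(\Lambda)}=\nu^{o(1)}$. This proves~(i).

For (iii), consider the product measure in which light coordinates have means $5v_i/s^2\le1$ and heavy coordinates are unbiased. It gives $E_2$ probability $1-o(1)$, again by Chebyshev's inequality. Its density has second moment at most $\exp(25\sigma^2/s^4)\le\nu^{-100/s^4}$. Now apply Cauchy--Schwarz.
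\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Below, $c$ and $C$ denote positive constants that depend only on $\Psi$, $\rho$, and $A$. Suppose that a $[0,1]$-valued function $B$ is identically $1$ on some cell and identically $0$ on another. Then $\T B$ takes values in $[\alpha^k,1-\alpha^k]$, where $c\le\Psi''\le C$. Consequently, whenever $B+u$ is $[0,1]$-valued,
\begin{equation}\label{eqn:taylor}
0\le J(B+u)-J(B)-\la V_B,u\ra\le C\|\T u\|_2^2.
\end{equation}
If $B+u$ also has a full cell and an empty cell, the lower bound improves to $c\|\T u\|_2^2$.

Assume that the theorem fails. Then there is a sequence of halfspaces $f$ with $\E f=\mu_0+\delta$, $\delta\to0^+$, and
\begin{equation}\label{eqn:contra}
J(f)>J^*(\mu_0+\delta)-\delta^K.
\end{equation}
All asymptotic notation refers to this sequence.

\paragraph{The extra mass is very stable.} Add to $A$ a Hamming ball of total mass $\delta$ inside one cell of $Z$, using a fractional boundary layer. The improved lower bound in~\eqref{eqn:taylor} shows that $J^*(\mu_0+\delta)\ge J(A)+\lambda\delta+\delta^{q+o(1)}$. Since $K>q$, the same lower bound holds for $J(f)$. As $A$ is isolated, we may relabel the coordinates so that $u=f-A$ satisfies $\|u\|_1=o(1)$.

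Let $\eta$ be the mass of $|u|$ outside $Z$. Then $\|u\|_1\le\delta+2\eta$. Since $u\le0$ where $A=1$ and $u\ge0$ elsewhere, the gap gives $\la V_A,u\ra\le\lambda\delta-c\eta$. From~\eqref{eqn:taylor} and~\eqref{eqn:hyp},
\begin{equation}\label{eqn:eta}
\delta^{q+o(1)}+c\eta\le C\|\T u\|_2^2\le C(\delta+2\eta)^q.
\end{equation}
Because $\eta=o(1)$ and $q>1$, this forces $\eta=O(\delta^q)$.

On each cell $\omega$ we have $f(\omega,z)=1\{\ell(z)>t_\omega\}$. The linear form $\ell$ is the same for all cells, and $t_\omega$ is an affine function of $\omega$. Let $b$ be a cell of $Z$ with the smallest threshold, and put $t=t_b$, $g=1\{\ell>t\}$, and $\nu=\E g$. The function $u1_Z$ has mass $(1+o(1))\delta$, so $\nu=\Theta(\delta)$. Also $0\le u1_Z\le g$. Hence~\eqref{eqn:eta} and~\eqref{eqn:hyp} give
\[
\|\T g\|_2\ge\|\T u\|_2-\eta^{q/2}\ge\delta^{q/2+o(1)}.
\]
Thus Lemma~\ref{lem:deep} applies to $g$. Let $E_1,E_2$ be the resulting sets.

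\paragraph{Filling the holes.} Choose another cell $b'\in Z$. Let $a=(x^*,+1,\dots,+1)$, and let $e$ be the fourth vertex of the square containing $a,b,b'$. Then $A(a)=1$, $A(e)=0$, and $t_a+t_e=t_b+t_{b'}$. Define
\[
u_A=A(1-f),\qquad\eps=\E u_A,\qquad\eps_e=\E[f1_e].
\]
Both $\eps$ and $\eps_e$ are at most $\eta$. Since $f$ is nearly full on $a$, we have $t_a<0$, and so $t_e\ge|t_a|+2t$. By Lemma~\ref{lem:hj} and the symmetry of $\ell$,
\begin{equation}\label{eqn:hole}
\eps_e\le2^{-k}\cdot4\nu\Pr[\ell>|t_a|]\le2^{-k}\cdot4\nu\Pr[\ell\le t_a]\le4\nu\eps.
\end{equation}

Let $B=f+u_A-f1_e$, the result of filling the cells of $A$ and emptying $e$. Write $B=A+G$. Then $G\ge0$ and $\E G=\delta+\eps-\eps_e=(1+o(1))\delta$.

The increments of a convex function increase, and $f\ge A-u_A$. Therefore
\[
J(f+u_A)-J(f)\ge J(A)-J(A-u_A)\ge(\lambda+c)\eps-C\eps^q,
\]
where the last step uses~\eqref{eqn:taylor}, \eqref{eqn:hyp}, and the gap. Also $J(f+u_A)\le J(B)+C\eps_e$ by~\eqref{eqn:taylor}. Combining these with~\eqref{eqn:hole},
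\begin{equation}\label{eqn:B}
J(B)\ge J(f)+(\lambda+c-o(1))\eps.
\end{equation}

\paragraph{A better place for some mass.} The bounds on $\Psi''$ give
\begin{equation}\label{eqn:VB}
V_A+c\,\T_sG\le V_B\le V_A+C\,\T_sG.
\end{equation}
Since $V_A\le\lambda$ on the support of $G$, the upper bound and~\eqref{eqn:hyp} yield
\begin{equation}\label{eqn:price}
\la V_B,G\ra\le(\lambda+C\delta^{q-1})\E G.
\end{equation}
We now find a set $S$, on which $B=0$, such that
\begin{equation}\label{eqn:S}
\Pr[S]\ge2^{-k}\delta\Pr[E_2]\qquad\text{and}\qquad\E[V_B\mid S]\ge\lambda+\delta^{o(1)}.
\end{equation}
Let $E_0=E_1\cap\{g=0\}$. There are two cases.

Suppose first that $\Pr[E_0]\ge\delta\Pr[E_2]$, and take $S=\{b\}\times E_0$. Since $G\ge1_bg$, we have $\T_sG(b,z)\ge2^{-k}\T_sg(z)$. So~\eqref{eqn:S} follows from~\eqref{eqn:VB} and Lemma~\ref{lem:deep}(i).

Otherwise, take $S=\{e\}\times E_2$ and let $A'=A+1_b$. We have $B\ge A'-(1-g)$, and both $B$ and $A'$ have a full cell and an empty cell. Hence
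\[
V_B(e,z)\ge V_{A'}(e)-C\,\T_s(1-g)(z).
\]
The function $A'$ does not depend on the coordinate in which $a$ and $b$ differ. This is also the only coordinate in which $e$ and $b'$ differ. As $\T A'>\T A$ everywhere,
\[
V_{A'}(e)=V_{A'}(b')>V_A(b')=\lambda,
\]
and the difference does not depend on $\delta$. Finally, $1-g\le(1-1_{E_1})+1_{E_0}$. By Lemma~\ref{lem:deep}(ii), the average of $\T_s(1-g)$ over $E_2$ is at most $o(1)+\Pr[E_0]/\Pr[E_2]=o(1)$. This proves~\eqref{eqn:S} in the second case.

\paragraph{The improved function.} Since $K-1>100/s^4+1$, Lemma~\ref{lem:deep}(iii) gives $\Pr[S]\ge\delta^{K-1}$. Let $Q\le1_S$ be the multiple of $1_S$ with $\E Q=\delta^{K-1}$. Define
\[
F=B-\xi G+Q,\qquad\text{where }\xi\,\E G=\E Q+\eps-\eps_e.
\]
We have $0\le\xi\le1$, because $\eps_e\le\eps=O(\delta^q)$. So $F$ is $[0,1]$-valued, and $\E F=\mu_0+\delta$. The lower bound in~\eqref{eqn:taylor}, together with~\eqref{eqn:hole}, \eqref{eqn:B}, \eqref{eqn:price}, and~\eqref{eqn:S}, gives
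\begin{align*}
J(F)-J(f)&\ge(\lambda+c-o(1))\eps+(\lambda+\delta^{o(1)})\E Q-(\lambda+C\delta^{q-1})(\E Q+\eps-\eps_e)\\
&\ge(c-o(1))\eps+(\delta^{o(1)}-C\delta^{q-1})\delta^{K-1}\ \ge\ \delta^K.
\end{align*}
This contradicts~\eqref{eqn:contra}. \qed

\begin{remark}\label{rem:upper}
The derivation of~\eqref{eqn:eta} did not use that $f$ is a halfspace. It therefore shows that $J^*(\mu_0+\delta)\le J(A)+\lambda\delta+O(\delta^q)$ for small dyadic $\delta>0$. The halfspace $\Lex_{\mu_0+\delta}$ adds mass $\delta$ to a cell of $Z$, so it achieves at least $J(A)+\lambda\delta$. Under the hypotheses of Theorem~\ref{thm:main}, the loss from restricting to halfspaces thus lies between $\delta^K$ and $O(\delta^q)$.
\end{remark}

\section{The case of mean $1/4$}\label{sec:quarter}

In this section $A=\AND_2$. It has a gap for every $\Psi$ and $\rho$: the function $\T A$ is strictly increasing in each of its two coordinates, and hence so is $V_A$. It remains to prove isolation. We need a stable form of the known bound $\W^1\le\frac18$ at mean $\frac14$~\cite{FWY01}.

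\begin{lemma}\label{lem:level1}
If Boolean functions $f$ satisfy $\E f\to\frac14$ and $\liminf\W^1[f]\ge\frac18$, then $\dist(f,A)\to0$.
\end{lemma}
\begin{proof}
The function $f(x)-f(-x)$ takes values in $\{0,\pm1\}$ and has squared norm at most $2\E f$. Its linear part is $\ell=\sum_iw_ix_i$ with $w_i=2\widehat f(\{i\})$, which has squared norm $4\W^1[f]$. So $\sum_iw_i^2\to\frac12$, and the $L^2$ distance between the two functions tends to $0$.

Arrange that $w_1\ge w_2\ge\dots\ge0$, and pass to a subsequence along which each $w_i$ has a limit $\bar w_i$. By the Central Limit Theorem, $\ell$ converges in distribution to $\sum_i\bar w_ix_i$ plus an independent centered Gaussian, with total variance $\frac12$. This limit is supported on $\{0,\pm1\}$. So the Gaussian part vanishes. Also $\bar w_3=0$, since three nonzero terms would produce at least four values. Then $\bar w_1+\bar w_2=1$ and $\bar w_1^2+\bar w_2^2=\frac12$, whence $\bar w_1=\bar w_2=\frac12$. It follows that
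\[
\E[f1_{(+,+)}]-\E[f1_{(-,-)}]=\tfrac14(w_1+w_2)\to\tfrac14.
\]
Together with $\E f\to\frac14$, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
For Boolean $f$ of mean $\mu$,
\[
\Stab_s[f]\le\mu^2+s^2(\mu-\mu^2)+s(1-s)\W^1[f].
\]
Equality holds for $A$, which has $\W^1[A]=\frac18$. So Lemma~\ref{lem:level1} shows that $A$ is isolated for $\Psi(u)=u^2$ and $\rho=\sqrt s$. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{lemma}\label{lem:high}
For $\Psi=-h$ and all sufficiently small $\rho>0$, the function $A$ is isolated.
\end{lemma}
\begin{proof}
Assume $\rho\le\frac12$, and consider a sequence with $\E f\to\frac14$ and $\liminf J(f)\ge J(A)$. Write $\mu=\E f$. We have $\|\T f-\mu\|_2^2=\rho^2\W^1[f]+O(\rho^4)$, and hypercontractivity gives $\|\T f-\mu\|_3=O(\rho)$. Thus
\[
J(f)=\Psi(\mu)+\tfrac12\Psi''(\mu)\rho^2\W^1[f]+O(\rho^3),
\]
with an absolute implied constant for $\mu$ near $\frac14$. Hence $\liminf\W^1[f]\ge\frac18-O(\rho)$. By Lemma~\ref{lem:level1} and a diagonal argument, $\limsup\dist(f,A)$ is smaller than any prescribed constant once $\rho$ is small enough.

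Relabel so that $u=f-A$ has $\|u\|_1=\dist(f,A)$, and again let $\eta$ be the mass of $|u|$ outside $Z$. Then $\eta\le\|u\|_1\le|\E u|+2\eta$. Raising one coordinate increases $\T A$ by at least $\rho/4$. Since $\Psi''\ge4$, it increases $V_A$ by at least $\rho^2$. Also $\T A\in[\frac1{16},\frac9{16}]$, so the upper bound in~\eqref{eqn:taylor} holds for $B=A$ with an absolute constant $C$. By hypercontractivity,
\[
\|\T u\|_2^2\le(\E u)^2+4\rho^2\|\T_{1/2}u\|_2^2\le(\E u)^2+4\rho^2\|u\|_1^{8/5}.
\]
Since $\E u\to0$, we obtain
\[
J(f)-J(A)\le\rho^2\bigl(-\eta+4C(2\eta)^{8/5}\bigr)+o(1).
\]
The bracket is negative for all positive $\eta$ below an absolute constant. Hence $\eta\to0$, and $\|u\|_1\to0$.
\end{proof}

With Theorem~\ref{thm:main}, this proves Theorem~\ref{thm:quarter} for $\rho\le\rho_0$. The range $\rho\ge\rho_1$ is the case $\mu_0=\frac14$ of Theorem~\ref{thm:dense}, which we prove next.

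\section{The low-noise case}\label{sec:low}

Now $\Psi=-h$, the function $A=\Lex_{\mu_0}$ is fixed, and $\alpha\to0$. Put $L=\ln(1/\alpha)$ and $H(f)=\E[h(\T f)]=-J(f)$. We must show that $A$ has a gap and is isolated when $\alpha$ is small.

\begin{lemma}\label{lem:gap}
For all sufficiently small $\alpha$, the function $A$ has a gap.
\end{lemma}
\begin{proof}
We have $\Psi'(\T A)=\ln\frac{\T A}{1-\T A}=O(L)$ on every cell, so $V_A=\Psi'(\T A)+o(1)$. Where $A=1$, this tends to $+\infty$. On a cell with $A=0$ and exactly $j$ neighbors in $A$, it equals $-L+\ln j+o(1)$ if $j\ge1$, and is at most $-2L+O(1)$ if $j=0$. So it suffices to show that among cells with $A=0$, exactly those in $Z$ have the most neighbors in $A$.

Let $\kappa$ be the number of digits $d_i$ equal to $1$. If a cell is rejected at step $i$, then flipping its $j$th bit can lead to acceptance only if $j=i$, or if $j<i$ and $d_j=1$. So a cell rejected at a step $i<r$ has at most $\kappa-1$ neighbors in $A$. Every other cell with $A=0$ extends $x^*$. It has $\kappa$ neighbors in $A$ if it lies in $Z$, and $\kappa-1$ if not.
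\end{proof}

\subsection{From entropy to noise sensitivity}

Let $\varphi(y)=-y\ln y$, so that $h(y)=\varphi(y)+\varphi(1-y)$. For Boolean $g$ let
\[
N_\beta(g)=\E g-\Stab_{1-2\beta}[g]=N_\beta(1-g).
\]
Write $\partial(g)$ for the number of edges on which $g$ is nonconstant, divided by the number of vertices. For a fixed nonconstant $g$, direct calculation gives $H(g)=(2+o(1))\alpha L\,\partial(g)$. The next lemma is a substitute for this formula that is uniform in the dimension. We prove it in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:transfer}
Fix $\beta\in(0,\frac12)$. As $\alpha\to0$, uniformly over all $n$ and all Boolean $g$,
\[
\E[\varphi(\T g)]\ge(1-o(1))\,\alpha L\,N_\beta(g)/\beta.
\]
\end{lemma}

Its first consequence is that $A$ is a strict local minimum of $H$, in a neighborhood that does not shrink with $\alpha$.

\begin{lemma}\label{lem:local}
For all sufficiently small $\alpha$, every Boolean $f$ with $\Pr[f\ne A]\le2^{-11k}$ satisfies $H(f)\ge H(A)+\alpha L\Pr[f\ne A]$.
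\end{lemma}
\begin{proof}
For $P,y\in[0,1]$ we have $\varphi(Py)=y\varphi(P)+P\varphi(y)$, and concavity gives $\varphi(1-Py)\ge y\varphi(1-P)$. Thus $h(Py)\ge yh(P)+P\varphi(y)$.

Let $\omega$ be a cell, and let $g$ be a Boolean function of the remaining bits with $\E g\le2^{-10k}$. Taking $P=\T1_\omega$ and $y=\T(1-g)$, we get
\[
H(1_\omega-1_\omega g)-H(1_\omega)\ge2^{-k}\E[\varphi(\T(1-g))]-H(1_\omega)\E g.
\]
Set $\beta=1/(10k)$. Hypercontractivity gives $N_\beta(g)\ge\E g-(\E g)^{1+\beta}\ge\frac12\E g$. Also $H(1_\omega)\le3k2^{-k}\alpha L$ for small $\alpha$. So by Lemma~\ref{lem:transfer},
\[
H(1_\omega-1_\omega g)-H(1_\omega)\ge(5k-3k-o(1))\,\alpha L\,2^{-k}\E g\ge\alpha L\,\E[1_\omega g].
\]
By concavity of $h$, removing $1_\omega g$ from any Boolean function that is full on $\omega$ increases $H$ by at least this much. By complementation, the same is true of adding $1_\omega g$ to a function that is empty on $\omega$. Now change $A$ into $f$ one cell at a time.
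\end{proof}

\subsection{Passing to the edge-isoperimetric problem}

Let $\tau(\mu)=\partial(\Lex_\mu)$. This is the Takagi function $\sum_{j\ge0}\min_{i\in\mathbb Z}|\mu-i2^{-j}|$, which is continuous on $[0,1]$. We will use two published results.

\begin{theorem}[\cite{EKL18}]\label{thm:ekl}
There is an absolute constant $C$ such that every Boolean $g$ satisfies $\dist(g,\Lex_{\E g})\le C(\partial(g)-\tau(\E g))$.
\end{theorem}

\begin{theorem}[\cite{Bou02}, qualitative form]\label{thm:bourgain}
For all $\eps,M>0$ there are $d\ge2$ and $j$ such that every Boolean $f$ with $\sum_{|S|>d}\widehat f(S)^2\le M/d$ is $\eps$-close to a Boolean function of $j$ coordinates.
\end{theorem}

\begin{lemma}\label{lem:low}
For all sufficiently small $\alpha$, the function $A$ is isolated.
\end{lemma}
\begin{proof}
Suppose that isolation fails along a sequence $\alpha\to0$. By Lemma~\ref{lem:local}, for each such small $\alpha$ there is a Boolean $f$ with
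\[
|\E f-\mu_0|\le\alpha,\qquad H(f)\le H(A)+\alpha,\qquad\dist(f,A)>2^{-11k}.
\]
Apply Lemma~\ref{lem:transfer} to $f$ and to $1-f$. Since $H(A)=(2+o(1))\alpha L\,\tau(\mu_0)$, we find that
\begin{equation}\label{eqn:Nbeta}
\limsup N_\beta(f)/\beta\le\tau(\mu_0)\qquad\text{for every fixed }\beta\in(0,\tfrac12).
\end{equation}

Fix $\eps>0$, and take $d$ and $j$ from Theorem~\ref{thm:bourgain} with $M=\tau(\mu_0)+1$. The Fourier weight of $f$ above level $d$ is at most $2N_{1/(2d)}(f)$, which is eventually at most $M/d$. So $f$ is eventually $\eps$-close to a function of some $j$ coordinates.

Let $f_z$ be the restriction of $f$ given by a uniformly random setting $z$ of the other coordinates. Then $\E_z\Pr[f\ne f_z]\le2\eps$, and hence $\E_z|\E f_z-\mu_0|\le2\eps+\alpha$. Moreover,
\[
N_\beta(f)\ge\E_z[N_\beta(f_z)]\ge\beta(1-\beta)^j\,\E_z[\partial(f_z)].
\]
The first inequality follows from the Fourier formula for $N_\beta$, and the second from counting single bit flips. Taking $\beta$ arbitrarily small in~\eqref{eqn:Nbeta} gives $\limsup\E_z[\partial(f_z)]\le\tau(\mu_0)$. By Theorem~\ref{thm:ekl} and the triangle inequality,
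\[
\dist(f,A)\le\E_z\Bigl[\Pr[f\ne f_z]+C\bigl(\partial(f_z)-\tau(\E f_z)\bigr)+|\E f_z-\mu_0|\Bigr].
\]
Since $\tau$ is continuous, the $\limsup$ of the right side is at most a quantity that tends to $0$ with $\eps$. This contradicts $\dist(f,A)>2^{-11k}$.
\end{proof}

Lemmas~\ref{lem:gap} and~\ref{lem:low} supply the hypotheses of Theorem~\ref{thm:main}. This proves Theorem~\ref{thm:dense} and completes the proof of Theorem~\ref{thm:quarter}.

\appendix
\section{Proof omitted from Section~\ref{sec:low}}\label{sec:app}

We use the semigroup duality method of Ledoux~\cite{Led94}; see~\cite{BL08} for the cube. To obtain the sharp constant, we treat separately the edges across which $\T g$ jumps from nearly $0$ to nearly~$1$.

\begin{restated}
Fix $\beta\in(0,\frac12)$. As $\alpha\to0$, uniformly over all $n$ and all Boolean $g$,
\[
\E[\varphi(\T g)]\ge(1-o(1))\,\alpha L\,N_\beta(g)/\beta.
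\]
\end{restated}
\begin{proof}
Let $G=\T g$ and $X=\E[\varphi(G)]$, and note that $\E[G(1-G)]\le X$. For any function $F$, write $\nabla_iF(x)=F(x^{i\to+1})-F(x^{i\to-1})$.

Fix $x$ and $\gamma\in(0,\frac12)$. In a $(1-2\gamma)$-correlated copy of $x$, the standardized coordinates are orthonormal. The coefficient of $g$ on the $i$th one is $\sqrt{\gamma(1-\gamma)}\,\T_{1-2\gamma}\nabla_ig(x)$. Bessel's inequality bounds the sum of the squares of these coefficients by the variance of $g$ on that copy. Using $\nabla_iG=\rho\,\T\nabla_ig$, we obtain the pointwise bounds
\begin{equation}\label{eqn:bessel}
\sum_i(\T_{1-2\gamma}\nabla_ig)^2\le\frac1{2\gamma},\qquad\sum_i(\nabla_iG)^2\le\frac{G(1-G)}\alpha.
\end{equation}

Put $t=\alpha L^4$, and assume $t\le\frac14$. Let $F$ be $(G-t)/(1-2t)$ truncated to $[0,1]$. Then $|\nabla_iF|\le2|\nabla_iG|$ and $|F-G|\le2G(1-G)$. Also
\[
\E|g-G|=2(\E g-\Stab_\rho[g])\le2(\E g-\Stab_{\rho^2}[g])=2\E[G(1-G)].
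\]
So $\E|g-F|\le4X$, and
\[
N_\beta(g)\le4X+\la F,g-\T_{1-2\beta}g\ra=4X+\int_0^\beta\frac12\sum_i\la\nabla_iF,\T_{1-2\gamma}\nabla_ig\ra\,d\gamma.
\]
The last identity can be checked on the Fourier basis. The integrand is $2^{-n}$ times a sum over the edges of the cube. An edge contributes only if it is a \emph{jump}, joining $\{G\le t\}$ to $\{G\ge1-t\}$, or if it has an endpoint in $U=\{t<G<1-t\}$.

Each jump contributes at most $1$ to the sum. By~\eqref{eqn:bessel}, the number of jumps at a vertex with $G\le t$ is at most
\[
\frac G{\alpha(1-2t)^2}\le\frac{\varphi(G)}{\alpha(1-2t)^2\ln(1/t)}.
\]
Since $\ln(1/t)=(1-o(1))L$, jumps contribute at most $(1+o(1))\beta X/(\alpha L)$ to the integral.

Assign each of the other contributing edges to an endpoint in $U$. By Cauchy--Schwarz and~\eqref{eqn:bessel}, their total contribution is at most
\[
\int_0^\beta\frac{2}{\sqrt{2\gamma}}\,d\gamma\cdot\E\Bigl[1_U\sqrt{G(1-G)/\alpha}\Bigr]\le2\sqrt{\frac2{t\alpha}}\,\E[G(1-G)]\le\frac{3X}{\alpha L^2},
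\]
where we used $G(1-G)\ge t/2$ on $U$. Adding the three terms gives $N_\beta(g)\le(1+o(1))\beta X/(\alpha L)$.
\end{proof}

\end{document}
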